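# INTEGRATED SQUARE OF A DENSITY: EXACT EFFICIENCY BOUNDS AND THE $d+4s=3$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

The integrated square of a density $f$ on $\mathbb R^d$ is the value at zero of the density of $X_1-X_2$. A Besov $B^s_{2,\infty}$ bound on $f$ is a Hölder condition at zero on this second density, which is also positive definite. We ask how much positive definiteness is worth for inference on $\int f^2$. To answer, we find the length of the shortest honest confidence interval with prescribed tail errors, among all procedures, for $0<s<1\wedge d/2$. One formula gives the exact constant in the nonparametric regime $s<d/4$, the exact constant at the elbow $s=d/4$, and the exact second-order term in the parametric regime $s>d/4$. The formula depends on an extremal problem for positive definite functions. If $d+4s\le3$, positive definiteness is worth nothing, and the U-statistic with kernel proportional to $(1-|u|^{2s})_+$ is efficient. If $d+4s>3$, the optimal kernel takes negative values, and it improves on the Hölder-based intervals by a factor of order $d^s$ in high dimension. Finally, for $s\le d/4$, efficient intervals at two confidence levels cannot be nested.

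Keywords: U-statistic; honest confidence interval; second-order efficiency; positive definite function

## 1 Introduction

### 1.1 Motivation and results overview

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $T(f)=\int f^2$. Delatte (2026) studies inference on $T(f)$ in dimension one, for a bounded density satisfying
$$\|f(\cdot+y)-f\|_2\le B|y|^s\quad\text{for all }y.\tag{1.1}$$
That paper forms Wald-type intervals from a kernel U-statistic, an unbiased variance estimator and an allowance for bias. The intervals shrink at the optimal rate. Whether they can be shortened is left open.

The bias calculation in that paper suggests a more specific question. The density $g_f$ of $X_1-X_2$ satisfies $g_f(0)=T(f)$, and (1.1) is equivalent to
$$0\le g_f(0)-g_f(y)\le \tfrac12B^2|y|^{2s}.\tag{1.2}$$
The U-statistic is a kernel estimator of $g_f(0)$ computed from the pairwise differences, and its bias bound uses only (1.2). The analysis thus treats $T(f)$ as a density at a point. But $g_f$ is an autocorrelation, so its Fourier transform is nonnegative. The sample also contains more than its differences taken one at a time. Can a procedure gain anything from this extra structure?

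Convergence rates cannot settle the question, so we compute the efficiency bound. Fix the probabilities $\alpha$ and $\beta$ with which an interval may miss $T(f)$ on each side, and put $z=z_{1-\alpha}+z_{1-\beta}$. We prove that the shortest length that can be guaranteed is
$$\ell_n(f)=\min_{h>0}\left\{\frac{d}{4s+d}\,\frac{B^2h^{2s}}2+z\left[\frac{4\sigma_L^2(f)}n+\Big(\frac{4s}{4s+d}\Big)^2\frac{2\,T(f)}{I\,n^2h^d}\right]^{1/2}\right\}.\tag{1.3}$$
Here $\sigma_L^2(f)=\int f^3-T(f)^2$, and $I$ is the least value of $\int r^2$ over real characteristic functions with $r(u)\ge1-|u|^{2s}$. Wald-type intervals attain (1.3) (Proposition 3.2). No procedure improves on it, even in an arbitrarily small neighborhood of a given density (Proposition 3.3). Three consequences follow.

First, the opening question has a threshold answer (Proposition 2.2). Without positive definiteness, the minimizer of $\int r^2$ would be $(1-|u|^{2s})_+$. This function is a characteristic function exactly when $d+4s\le3$. In that range, which contains every case in Delatte (2026), no procedure gains from the extra structure and the bound is explicit. Outside it the gain is strict, and it grows like $d^s$.

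Second, the bound is informative on both sides of the elbow. For $s>d/4$, its leading term is the classical semiparametric bound. The next term has order $n^{-3s/(2s+d)}$, and its constant is also sharp. Our intervals reach it with a bandwidth of order $n^{-3/(4s+2d)}$, smaller than the usual $n^{-2/(4s+d)}$.

Third, for $s\le d/4$, efficient intervals at different levels are incompatible (Proposition 4.1). With probability bounded away from zero, an efficient 99% interval fails to contain an efficient 95% interval. For $s>d/4$, by contrast, one estimator is first-order efficient at every level.

Throughout, $s$ and $B$ are known. The criterion is a high-probability bound on length, with each tail error controlled. We make no claim about exact constants for expected length or mean squared error.

### 1.2 Literature overview

The elbow in the rates is due to Bickel and Ritov (1988); see also Birgé and Massart (1995) and Laurent (1996). Goldenshluger and Lepski (2020) give rates for norms of a density over Nikolskii classes. The kernel U-statistic comes from Hall and Marron (1987) and Giné and Nickl (2008). Normal limits below the elbow appear in Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) and in Delatte (2026), whose bias identity and variance estimator we use. In these papers, optimality including the constant is confined to the first order of the parametric regime.

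The closest results on constants concern Gaussian white noise. Donoho and Nussbaum (1990) find the best estimator of a quadratic functional among quadratic estimators. Klemelä (2006) obtains sharp constants for adaptive estimation, where the rate carries a logarithmic penalty. Ermakov (1990, 2017) finds sharp tests for the absence of a signal, over ellipsoids and over Besov bodies defined by tails of coefficients. Our lower bound follows the same principle of a least favorable prior on high frequencies. The differences are that we work with a sample from an unknown density, that the constraint is (1.1) itself, and that the prior must combine parametric and nonparametric perturbations to second order.

For linear functionals, the relation between optimal intervals and extremal problems is developed by Donoho (1994) and Armstrong and Kolesár (2018). Our one-sided criterion is the quantile of excess length used in the latter paper. Kernels of the form $(1-|u|^\gamma)_+$ go back to Sacks and Ylvisaker (1978). The proof of Proposition 2.1 adapts the convexity argument of this literature. Second-order efficiency was studied for other semiparametric problems by Golubev and Levit (1996) and Dalalyan, Golubev, and Tsybakov (2006). Cattaneo, Farrell, Jansson, and Masini (2023) give Edgeworth expansions for related U-statistics.

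Positive definiteness of truncated powers is a classical subject, known as the Kuttner–Golubov problem; see Gneiting (2001). The positive cases we need are due to Pólya (1949) and Pasenchenko (1996). We include a short proof of the criterion and claim no novelty for it.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $c_d$ for the volume of the unit ball, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R^d)$. We set $\hat K(\omega)=\int e^{-i\omega\cdot u}K(u)\,du$, $K_h=h^{-d}K(\cdot/h)$ and $\Delta_yf=f(\cdot+y)-f$. The law of the sample is $P_f$. The standard normal distribution function is $\Phi$, and $z_p=\Phi^{-1}(p)$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Regularity conditions and optimal kernels

### 2.1 Smoothness as a constraint on the autocorrelation

Fix $d\ge1$, $0<s<1\wedge d/2$ and $B,M,\delta>0$. Put
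$$\gamma=2s,\qquad A=\frac{B^2}2,\qquad b=\frac d{4s+d},\qquad [f]_s=\sup_{y\ne0}\frac{\|\Delta_yf\|_2}{|y|^s}.$$
The model, assumed nonempty, is
$$\mathcal F=\{f\text{ a density on }\mathbb R^d:\ \|f\|_\infty\le M,\ [f]_s\le B,\ \sigma_L^2(f)>\delta\}.$$
We give $\mathcal F$ the $L^1$ topology, for which $T$ and $\sigma_L^2$ are continuous. On $\mathcal F$ we have $\delta/M\le T\le M$ and $\delta\le\sigma_L^2\le M^2$.

Call a kernel $K$ *admissible* if it is even and bounded, $\int K=1$, and $\int|K(u)|(1+|u|^2)\,du<\infty$. The estimator is
$$U_n(h)=\binom n2^{-1}\sum_{i<j}K_h(X_i-X_j).$$
Let $\mathcal R$ be the convex set of real, continuous, positive definite $r\in L^2(\mathbb R^d)$ such that $r(0)-r(u)\le|u|^\gamma$ for all $u$. The function $g_f(y)=\int f(x+y)f(x)\,dx$ satisfies $g_f(0)-g_f(y)=\frac12\|\Delta_yf\|_2^2$. Hence, for $f\in\mathcal F$,
$$T(f)-\mathbb E_fU_n(h)=Ah^\gamma\big(r(0)-\langle K,r\rangle\big),\qquad r=\frac{g_f(h\,\cdot)}{Ah^\gamma}\in\mathcal R.\tag{2.1}$$

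### 2.2 The extremal problem and its threshold

Define
$$I=\inf\{\|r\|_2^2:\ r\in\mathcal R,\ r(0)=1\}.$$
The minimizer supplies both the kernel of the estimator and the covariance of the least favorable prior. The results of this section are proved in Section A.1 of the Supplementary Material.

**Proposition 2.1.** *The infimum is attained at a unique $r_*$. The function $K_*=(1-b)r_*/I$ satisfies $0\le\hat K_*\le1$ and*
$$0\le r(0)-\langle K_*,r\rangle\le b\qquad\text{for all }r\in\mathcal R.\tag{2.2}$$
*For every $\theta>0$ there is an admissible kernel $K^\theta$ with $\|K^\theta-K_*\|_2\le\theta$ that satisfies (2.2) with $(1+\theta)b$ in place of $b$.*

If positive definiteness is dropped, the minimizer and the minimum become
$$r_0(u)=(1-|u|^{2s})_+,\qquad I_0=\|r_0\|_2^2=\frac{8s^2c_d}{(d+2s)(d+4s)}.$$

**Proposition 2.2.**

1. *If $d+4s\le3$, then $I=I_0$, and $K_*$ is the admissible kernel*
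$$K_*(u)=\frac{d+2s}{2s\,c_d}\,(1-|u|^{2s})_+.$$
2. *If $d+4s>3$, then $I>I_0$, and $K_*$ takes negative values.*
3. *For fixed $s\in(0,1)$, we have $(I/I_0)^{2s/(4s+d)}\asymp d^s$ as $d\to\infty$.*

**Remark 2.1.** The constant $I_0$ describes the best Wald-type interval based on (1.2) alone. That condition places the bias in a range of width $Ah^\gamma\int|K||u|^\gamma$. Rescale $K$ so that this integral equals $b$. Then
$$\langle K,r_0\rangle=1-\int K(u)(1\wedge|u|^\gamma)\,du\ge1-b.$$
So $\|K\|_2^2\ge(1-b)^2/I_0$, with equality for $K\propto r_0$. The best resulting length is (1.3) with $I_0$ in place of $I$. For $s<d/4$, its ratio to $\ell_n(f)$ converges as $n\to\infty$ to the quantity in part 3.

## 3 The efficiency bound

### 3.1 The bound in the three regimes

Fix $\alpha,\beta\in(0,1/2)$ and let $z=z_{1-\alpha}+z_{1-\beta}$. Put
$$w_n(h)=\frac{2T(f)\|K_*\|_2^2}{n^2h^d},\qquad v_n(h)=\frac{4\sigma_L^2(f)}n+w_n(h).$$
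Since $\|K_*\|_2^2=(1-b)^2/I$, formula (1.3) reads
$$\ell_n(f)=\min_{h>0}\big\{bAh^\gamma+z\sqrt{v_n(h)}\big\}.$$
The objective is strictly convex in $\log h$. We denote its minimizer by $h_n(f)$. The relevant scales are
$$\bar h_n=n^{-\frac2{4s+d}}\wedge n^{-\frac3{4s+2d}},\qquad \eta_n=n^{-\frac12}\vee n^{-\frac{4s}{4s+d}},\qquad\rho_n=\bar h_n^{2s},\qquad\tau_n=\frac{\rho_n}{\eta_n}.$$
The length has order $\eta_n$, and we determine it up to $o(\rho_n)$. This requires controlling probabilities up to $o(\tau_n)$. Note that $\tau_n=1$ for $s\le d/4$, and $\tau_n=n^{-(4s-d)/(4s+2d)}$ otherwise. The next result is proved in Section A.2.

**Proposition 3.1.** *Uniformly over $\mathcal F$, we have $h_n(f)\asymp\bar h_n$ and the following expansions.*

1. *If $s<d/4$, then*
$$\ell_n(f)=(1+o(1))\Big(\frac{B^2}2\Big)^{\frac d{4s+d}}\Big(\frac{2z^2T(f)}{I}\Big)^{\frac{2s}{4s+d}}n^{-\frac{4s}{4s+d}}.$$
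2. *If $s=d/4$, then*
$$\sqrt n\,\ell_n(f)=\min_{x>0}\Big\{\frac{B^2\sqrt x}4+z\Big(4\sigma_L^2(f)+\frac{T(f)}{2Ix}\Big)^{1/2}\Big\}.$$
3. *If $s>d/4$, then*
$$\ell_n(f)=\frac{2z\sigma_L(f)}{\sqrt n}+(1+o(1))\frac{2s+d}{4s+d}\Big(\frac{B^2}2\Big)^{\frac d{2s+d}}\Big(\frac{4s\,z\,T(f)}{(4s+d)I\sigma_L(f)}\Big)^{\frac{2s}{2s+d}}n^{-\frac{3s}{2s+d}}.$$

### 3.2 Wald-type intervals that attain the bound

Write $k_{ij}=K_h(X_i-X_j)$. Let $\upsilon_1,\upsilon_2,\upsilon_3$ be the averages of $k_{ij}k_{il}$, $k_{ij}k_{lm}$ and $k_{ij}^2$ over distinct indices. Delatte (2026) shows that
$$V_n(h)=\frac{4(n-2)\upsilon_1-(4n-6)\upsilon_2+2\upsilon_3}{n(n-1)}$$
is unbiased for $\operatorname{Var}U_n(h)$.

Take $K=K^\theta$ and construct an interval in three steps.

1. From the first $\lceil\sqrt n\rceil$ observations, with bandwidth $n^{-1/(2d)}$, estimate $(T,\sigma_L^2)$ by $(U,\upsilon_1-U^2)$. Project this pair onto $[\delta/M,M]\times[\delta,M^2]$.
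2. Let $\hat h$ minimize (1.3) with these estimates substituted.
3. Compute $U$ and $V$ from the remaining observations with bandwidth $\hat h$, and set
$$\underline T_n=U-z_{1-\alpha}V_+^{1/2},\qquad\overline T_n=U+z_{1-\beta}V_+^{1/2}+(1+\theta)\,bA\,\hat h^{\gamma}.$$

The following result is proved in Section A.3.

**Proposition 3.2.** *For every $\varepsilon>0$ there is $\theta>0$ such that, uniformly over $f\in\mathcal F$,*
$$P_f\big(T(f)<\underline T_n\big)\le\alpha+o(\tau_n),\qquad P_f\big(T(f)>\overline T_n\big)\le\beta+o(\tau_n),\tag{3.1}$$
$$P_f\big(\overline T_n-\underline T_n>\ell_n(f)+\varepsilon\rho_n\big)=o(\tau_n).\tag{3.2}$$
*If $d+4s\le3$, the choice $K=K_*$, $\theta=0$ works for every $\varepsilon$.*

**Remark 3.1.** The remainders in (3.1) are $O(\eta_n^{1/2})$. Adding $\eta_n^{1/2}\log n$ to both critical values removes them for all large $n$ and preserves (3.2).

**Remark 3.2.** Two choices that are immaterial to first order matter here when $s>d/4$. The bandwidth $n^{-2/(4s+d)}$ calls for a bias allowance of larger order than $\rho_n$. The variance estimator also matters. For $d=1$, Corollary 4.5 of Delatte (2026) shows that the bootstrap variance has bias asymptotic to $2w_n(h)$. This is a relative bias of order $\tau_n$, as large as the second-order term itself.

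### 3.3 Lower bound for arbitrary procedures

The next result applies to every statistic and to every neighborhood in the model. It is proved in Section A.4.

**Proposition 3.3.** *Let $\mathcal O$ be a nonempty open subset of $\mathcal F$, and let $\varepsilon>0$. There is $c>0$ with the following property. If statistics $S_n$ satisfy*
$$\sup_{f\in\mathcal O}P_f\big(S_n>T(f)\big)\le\alpha+o(\tau_n),$$
*then, for all large $n$,*
$$\sup_{f\in\mathcal O}P_f\big(S_n<T(f)-\ell_n(f)+\varepsilon\rho_n\big)\ge\beta+c\tau_n.$$
*In particular, no interval satisfies both (3.1) and (3.2) uniformly over $\mathcal O$ once $\varepsilon$ is replaced by $-\varepsilon$.*

The least favorable prior tilts a density along its influence function and adds rapid oscillations. On each small cube the oscillation is a single cosine, with a random frequency drawn from the spectral density of $r_*$.

**Remark 3.3.** Suppose that only the total error of an interval is bounded, by $\alpha$. Each tail error is then at most $\alpha$. The optimal length therefore lies between the values of (1.3) at $z=2z_{1-\alpha}$ and $z=2z_{1-\alpha/2}$. For $s<d/4$ and $\alpha=0.05$, abandoning equal tails can save less than 9%.

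## 4 Efficiency at several confidence levels

Let $s\le d/4$. Call $S_n$ an *efficient lower limit* for $(\alpha,\beta)$ on $\mathcal O$ if, for every $\varepsilon>0$,
$$\limsup_n\sup_{f\in\mathcal O}P_f\big(S_n>T(f)\big)\le\alpha,\qquad\limsup_n\sup_{f\in\mathcal O}P_f\big(S_n<T(f)-\ell_n(f)-\varepsilon\rho_n\big)\le\beta.$$
The lower endpoint of any interval attaining the bound has this property. Such limits exist by Proposition 3.2, on letting $\theta$ tend to zero slowly.

Call $f\in\mathcal F$ an *inner* density if it is Lipschitz and compactly supported, with $\|f\|_\infty<M$ and $[f]_s<B$. Inner densities are dense in $\mathcal F$ (Lemma A.3).

**Proposition 4.1.** *Let $s\le d/4$, and let $\mathcal O\subseteq\mathcal F$ be open. For $i=1,2$, let $S_n^{(i)}$ be an efficient lower limit for $(\alpha_i,\beta_i)$ on $\mathcal O$. Suppose that $z_{1-\alpha_1}+z_{1-\beta_1}\ne z_{1-\alpha_2}+z_{1-\beta_2}$. Then, at every inner $f\in\mathcal O$,*
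$$\liminf_nP_f\big(S_n^{(2)}\le T(f)<S_n^{(1)}\big)>0.$$

The proof is in Section A.5. The two labels are interchangeable, so each limit exceeds the other with nonvanishing probability. Efficient equal-tailed intervals at two levels therefore cannot be nested. Nor can they be obtained by adding deterministic offsets to one estimator. This holds at the elbow too, although the rate there is still $\sqrt n$.

# Supplementary Material

## A Proofs

### A.1 Proofs for the extremal problem

By the theorems of Bochner and Plancherel, each $r\in\mathcal R$ has the form $r(u)=\int\cos(\omega\cdot u)p(\omega)\,d\omega$, with an even spectral density $0\le p\in L^1\cap L^2$. For even $K\in L^2$,
$$r(0)-r(u)=\int(1-\cos(\omega\cdot u))\,p(\omega)\,d\omega,\qquad r(0)-\langle K,r\rangle=\int(1-\hat K)\,p.$$
So $\mathcal R$ is stable under multiplication of $p$ by an even function with values in $[0,1]$. It is also stable under $r\mapsto a^\gamma r(\cdot/a)$ for $a>0$.

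*Proof of Proposition 2.1.* (*Part A: the minimizer.*) The function $e^{-|u|^2}$ is feasible. Feasible functions satisfy $|r|\le1$ and $|r(u)-r(u')|^2\le2|u-u'|^\gamma$. The Arzelà–Ascoli theorem and Fatou's lemma give a minimizer, and strict convexity makes it unique. Let $p_*$ be its spectral density.

(*Part B: the bias inequality.*) By scaling, every $r\in\mathcal R$ satisfies
$$\|r\|_2^2\ge I\,r(0)^{2+d/\gamma}=I\,r(0)^{2/(1-b)},$$
with equality at $r_*$. Apply this to $r_*+t(r-r_*)$ and differentiate at $t=0^+$:
$$\langle r_*,r\rangle-I\ge\frac I{1-b}\,(r(0)-1).$$
This is the upper bound in (2.2), and equality holds at $r_*$.

Apply this bound to the spectral density $p_*1\{\hat K_*\le1\}$ and subtract the equality at $r_*$. We obtain $\int(\hat K_*-1)_+\,p_*\le0$. Since $\hat K_*$ is a positive multiple of $p_*$, it follows that $0\le\hat K_*\le1$ almost everywhere. This gives the lower bound in (2.2).

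(*Part C: admissible approximations.*) For $\lambda>1$, let $\chi(u)=\exp(-|u|^2/\lambda^4)$, and let $G$ be the centered normal density with covariance $\lambda^2$ times the identity. Put
$$K^\circ=\chi K_*,\qquad K=K^\circ+G-K^\circ*G.$$
The kernel $K$ is admissible. The transform $\hat K^\circ$ is the convolution of $\hat K_*$ with a probability density, so it lies in $[0,1]$. Hence $\|K-K^\circ\|_2\le\|G\|_2$, and $K\to K_*$ in $L^2$ as $\lambda\to\infty$.

For $r\in\mathcal R$, let $\tilde r=r-G*r$. Then $\tilde r\in\mathcal R$ and $\tilde r(0)\le C\lambda^\gamma$. The product $\chi\tilde r$ is positive definite. As $1-\chi(u)\le(|u|/\lambda^2)^\gamma$,
$$\tilde r(0)-\chi(u)\tilde r(u)=\chi(u)(\tilde r(0)-\tilde r(u))+(1-\chi(u))\tilde r(0)\le(1+C\lambda^{-\gamma})|u|^\gamma.$$
Thus $\chi\tilde r/(1+C\lambda^{-\gamma})\in\mathcal R$, and (2.2) yields
$$r(0)-\langle K,r\rangle=\tilde r(0)-\langle K_*,\chi\tilde r\rangle\in[0,(1+C\lambda^{-\gamma})b].$$
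Take $\lambda$ large. □

*Proof of Proposition 2.2.* Every feasible $r$ satisfies $r\ge r_0$ on the unit ball. So $I\ge I_0$, with equality if and only if $r_0$ is positive definite.

Write $r_0(u)=\gamma\int_0^1a^{\gamma-1}1\{|u|\le a\}\,da$ and use the Fourier transform of a ball. With $J_{d/2}$ the Bessel function,
$$\hat r_0(\omega)=\frac{(2\pi)^{d/2}\gamma}{|\omega|^{d+\gamma}}\int_0^{|\omega|}t^{q}y(t)\,dt,\qquad y(t)=\sqrt t\,J_{d/2}(t),\qquad q=\frac{d+4s-3}2.$$

1\. Suppose $q\le0$. We use the argument of Makai (1952). The function $y$ solves $y''+(1-\frac{d^2-1}{4t^2})y=0$, and the coefficient is nondecreasing in $t$. By Sturm comparison at each positive zero, the next arch of $|y|$ lies under the mirror image of the preceding arch. The areas of the arches are therefore nonincreasing, and they remain so after multiplication by $t^q$. The signs alternate and the first arch is positive, so $\hat r_0\ge0$. Hence $r_*=r_0$, and the formula for $K_*$ follows.

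2\. Suppose $q>0$. For suitable real constants $t_0,a_0$,
$$y(t)=\sqrt{2/\pi}\,\big[\cos(t-t_0)+a_0t^{-1}\sin(t-t_0)\big]+O(t^{-2}).$$
Integration by parts gives $\int_0^xt^qy(t)\,dt=\sqrt{2/\pi}\,x^q\sin(x-t_0)+o(x^q)$. So $\hat r_0$ changes sign and $I>I_0$.

Assume that $K_*\ge0$. Apply (2.2) to $a\exp(-|u|^\gamma/a)\in\mathcal R$. Dividing by $a$ and letting $a\to\infty$ gives $\int K_*=1$. Then (2.2) reads $\int K_*\,a(1-e^{-|u|^\gamma/a})\le b$, and Fatou's lemma gives $\int K_*|u|^\gamma\le b$. Consequently,
$$\|K_*\|_2\sqrt{I_0}\ge\langle K_*,r_0\rangle\ge1-b=\|K_*\|_2\sqrt I,$$
a contradiction.

3\. Feasibility of $e^{-|u|^2}$ gives $I\le(\pi/2)^{d/2}$. For a lower bound, average $1-r_*(u)\le|u|^{2s}$ over a centered normal vector with covariance $2t$ times the identity:
$$\int(1-e^{-t|\omega|^2})\,p_*(\omega)\,d\omega\le(2td)^s.$$
Choose $t$ with $(2td)^s=1/4$. The probability density $p_*$ then gives mass at least $1/2$ to the ball of radius $t^{-1/2}$. By the Cauchy–Schwarz inequality,
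$$I=(2\pi)^d\|p_*\|_2^2\ge\frac{(2\pi)^dt^{d/2}}{4c_d}.$$
Since $t\asymp d^{-1}$ and $c_d^{1/d}\asymp d^{-1/2}$, we obtain $I^{1/d}\asymp1$ and $I_0^{1/d}\asymp d^{-1/2}$. The claim follows. □

### A.2 Proof of the expansions

The definitions give $n^{-2}\bar h_n^{-d}=\tau_n\eta_n^2$. Because $s<d/2$, they also give
$$n^{-1/2}+\bar h_n^{d/2}+\bar h_n^{s}=O(\eta_n^{1/2}),\qquad\eta_n^{1/2}\log n=o(\tau_n).\tag{A.1}$$

*Proof of Proposition 3.1.* Write $h=h_n(f)$, $v=v_n(h)$ and $w=w_n(h)$. Since $2\gamma b=d(1-b)$, the first-order condition and the minimum are
$$(1-b)Ah^\gamma=\frac{zw}{\sqrt v},\qquad\ell_n(f)=Ah^\gamma+\frac{4z\sigma_L^2}{n\sqrt v}.\tag{A.2}$$
Squaring the first equation gives
$$\frac{4\sigma_L^2}nh^{2\gamma+2d}+\frac{2(1-b)^2T}{In^2}h^{2\gamma+d}=\Big(\frac{2z(1-b)T}{AIn^2}\Big)^2.\tag{A.3}$$
Hence $h\asymp\bar h_n$, $v\asymp\eta_n^2$ and $w/v\asymp\tau_n$.

If $s<d/4$, the second term in (A.3) dominates, and $\ell_n\sim Ah^\gamma$. If $s=d/4$, substitute $x=nh^d$ and $b=1/2$ in (1.3). If $s>d/4$, the first term in (A.3) dominates, and
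$$\ell_n-\frac{2z\sigma_L}{\sqrt n}\sim bAh^\gamma+\frac{zw}{2\sqrt v}=\frac{1+b}2Ah^\gamma.$$
Solving (A.3) in the first and third cases gives the stated constants. □

### A.3 Proofs for the Wald-type intervals

In this section $h\asymp\bar h_n$, and all bounds are uniform over $\mathcal F$. The first lemma is a Berry–Esseen bound. Its order is announced for $d=1$ after Proposition 3.2 of Delatte (2026).

We derive it from Theorem 4.1 of Zhang (2022), which states the following. Let $(X,X')$ be an exchangeable pair, let $W=W(X)$ have mean zero and variance one, and put $\Delta=W(X)-W(X')$. If $D$ is an antisymmetric function of $(X,X')$ with $\mathbb E[D\mid X]=\lambda W$ for some $\lambda>0$, then
$$\sup_x|P(W\le x)-\Phi(x)|\le\mathbb E\Big|1-\frac{\mathbb E[D\Delta\mid W]}{2\lambda}\Big|+\frac1\lambda\,\mathbb E\Big|\mathbb E\big[|D|\Delta\mid W\big]\Big|.$$

**Lemma A.1.** *Let $U$ be a second-order U-statistic with symmetric kernel $k$. Suppose that $|k|\le Ch^{-d}$, $\sup_x\mathbb E|k(x,X_1)|\le C$ and $\operatorname{Var}U\ge c\eta_n^2$. Then $W=(U-\mathbb EU)/\sqrt{\operatorname{Var}U}$ satisfies $\sup_x|P(W\le x)-\Phi(x)|=O(\eta_n)$.*

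*Proof.* The Hoeffding decomposition is $W=\sum_ip(X_i)+\sum_{i<j}q(X_i,X_j)$, with $p$ centered and $q$ degenerate. The assumptions give $|p|\le C/(n\eta_n)$, $|q|\le C/(n^2h^d\eta_n)$ and $\sup_x\mathbb E|q(x,X_1)|\le C/(n^2\eta_n)$. Therefore
$$|p|\le Cn^{-1/2},\quad|q|\le C\eta_n,\quad\sup_x\mathbb E|q(x,X_1)|\le Cn^{-3/2},\quad\sup_x\mathbb Eq(x,X_1)^2\le Cn^{-2}.$$
Let $(X_i')$ be an independent copy of the sample. Put $Z_i=(X_i,X_i')$, $p_i=p(X_i)-p(X_i')$, $q_{ij}=q(X_i,X_j)-q(X_i',X_j)$, and
$$\Delta_i=p_i+\sum_{j\ne i}q_{ij},\qquad D_i=p_i+\frac12\sum_{j\ne i}q_{ij},\qquad H_i=|p_i|+\Big|\sum_{j\ne i}q_{ij}\Big|.$$
Then $\sum_i\mathbb E[D_i\mid X]=W$. Resampling one uniformly chosen coordinate thus gives an exchangeable pair with $\lambda=1/n$. We have $\mathbb E\sum_iD_i\Delta_i=2$, and antisymmetry gives $\mathbb E\sum_i|D_i|\Delta_i=0$. It suffices to show that either sum, denoted by $S$, has variance $O(\eta_n^2)$.

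Given $Z_i$, the variables $q_{ij}$, $j\ne i$, are independent and centered. Hence, for any $j$ and $l$,
$$\mathbb E[H_i^2\mid Z_i,Z_j,Z_l]\le C\eta_n^2,\qquad\mathbb EH_i^4\le C\eta_n^2/n.$$
Form $S^{(l)}$ from $S$ by deleting the $l$th summand and setting every $q_{il}$ to zero. It does not depend on $Z_l$, and
$$|S-S^{(l)}|\le H_l^2+C\sum_{i\ne l}|q_{il}|(H_i+\eta_n).$$
Expanding the square of the last sum and conditioning on $(Z_i,Z_j,Z_l)$, we find
$$\mathbb E(S-S^{(l)})^2\le\frac{C\eta_n^2}n+C\eta_n^2\sum_{i,j\ne l}\mathbb E|q_{il}q_{jl}|\le\frac{C\eta_n^2}n.$$
The Efron–Stein inequality completes the proof. □

**Lemma A.2.** *For a fixed admissible kernel $K$,*
$$\operatorname{Var}U_n(h)=\Big(\frac{4\sigma_L^2}n+\frac{2T\|K\|_2^2}{n^2h^d}\Big)\big(1+O(\eta_n^{1/2})\big),\qquad\operatorname{Var}V_n(h)=O(\eta_n^6).$$

*Proof.* The Hoeffding formula is
$$\operatorname{Var}U_n=\frac{4(n-2)}{n(n-1)}\operatorname{Var}\big((K_h*f)(X_1)\big)+\frac2{n(n-1)}\operatorname{Var}k_{12}.$$
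Since $\|K_h*f-f\|_2\le Ch^s$, the first variance on the right is $\sigma_L^2+O(h^s)$. By (1.2),
$$h^d\operatorname{Var}k_{12}=\int K^2(u)g_f(hu)\,du+O(h^d)=T\|K\|_2^2+O(h^\gamma).$$
The first claim follows from (A.1).

For the second, we count graphs as in Lemma 3.2 of Delatte (2026). Regard a product of factors $k_{ij}$ as a multigraph. Bound each edge outside a spanning forest by $Ch^{-d}$, and integrate out the forest one leaf at a time. If $e$ edges lie outside the forest, the product has expectation $O(h^{-de})$.

A proportion $O(n^{-j})$ of the pairs of summands of $\upsilon_i$ share $j\ge1$ indices. For such a pair, $e=j-1$ for $\upsilon_1$, $e\le\lfloor j/2\rfloor$ for $\upsilon_2$, and $e=j+1$ for $\upsilon_3$. Thus
$$\operatorname{Var}\upsilon_1\le C\big(n^{-1}+n^{-2}h^{-d}+n^{-3}h^{-2d}\big)\le Cn\eta_n^4,\tag{A.4}$$
while $\operatorname{Var}\upsilon_2\le C\eta_n^2$ and $\operatorname{Var}\upsilon_3\le Ch^{-2d}\eta_n^2$. Substitute these bounds in the definition of $V_n$. □

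*Proof of Proposition 3.2.* The Hoeffding formula and the first inequality in (A.4) hold for every bandwidth $h\le1$. The pilot statistics $U$ and $\upsilon_1$ therefore have variance $O(n^{-1/2})$. Their biases for $T$ and $\int f^3$ are $O(n^{-s/(2d)})$. So both pilot estimates are within $1/\log n$ of their targets, outside an event of probability $O(n^{-1/2}\log^2n)$.

By (A.3), $\hat h/h_n(f)\to1$ uniformly outside that event. The projection ensures that $\hat h\asymp\bar h_n$ always. For $h\asymp\bar h_n$, the objective in (1.3) has derivative $O(\rho_n)$ with respect to $\log h$. Hence, outside the same event,
$$bA\hat h^\gamma+z\sqrt{v_n(\hat h)}=\ell_n(f)+o(\rho_n).\tag{A.5}$$

Condition on the pilot sample, and let $\varsigma^2$ be the variance of $U$. Removing the pilot observations changes the sample size by a factor $1+O(n^{-1/2})$. Lemma A.2 and the bound $w_n/\sqrt{v_n}=O(\rho_n)$ give
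$$\varsigma\le\sqrt{v_n(\hat h)}+C\theta\rho_n+o(\rho_n),\tag{A.6}$$
with $C$ independent of $\theta\le1$. By Chebyshev's inequality, $|V/\varsigma^2-1|\le\eta_n^{1/2}$ with probability $1-O(\eta_n)$.

Equation (2.1) and Proposition 2.1 give
$$0\le T(f)-\mathbb EU\le(1+\theta)bA\hat h^\gamma.$$
By Lemma A.1, the two tail errors are at most $\alpha+O(\eta_n^{1/2})$ and $\beta+O(\eta_n^{1/2})$. By (A.5) and (A.6), the length is at most $\ell_n(f)+C\theta\rho_n+o(\rho_n)$ with probability $1-O(\eta_n^{1/2})$. Choose $\theta$ with $C\theta<\varepsilon$ and use (A.1). If $d+4s\le3$, then $K_*$ is admissible and the argument applies with $\theta=0$. □

### A.4 Proofs for the lower bound

**Lemma A.3.** *Inner densities are dense in $\mathcal F$.*

*Proof.* Let $q$ be a smooth compactly supported density. The supremum and the seminorm of $R^{-d}q(\cdot/R)$ tend to zero as $R\to\infty$. Mixing $f\in\mathcal F$ with a small proportion of this density makes both upper constraints strict.

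Next multiply by a cutoff $\chi(\cdot/R')$, where $\chi$ is Lipschitz, compactly supported, valued in $[0,1]$ and equal to one near zero. This increases the seminorm by at most $O(R'^{-s})$. For large $R'$, the constraints remain strict after renormalization.

Finally, convolve with a smooth density of small support, which increases neither quantity. Each step moves the density arbitrarily little in $L^1$, so $\sigma_L^2>\delta$ is preserved. □

The next lemma contains the main construction. It holds for any $z>0$ in (1.3).

**Lemma A.4.** *Let $f$ be an inner density and let $\varepsilon>0$. For large $n$, there are sets $\mathcal G_n\subseteq\mathcal F$ and laws $\mathbb Q_n\ll\mathbb P_n$ of finite random sequences with the following properties.*

1. *Every $F\in\mathcal G_n$ satisfies $|F-f|\le C\eta_n^{1/2}f$ and $T(F)\ge T(f)+\ell_n(F)-\varepsilon\rho_n$.*
2. *Under both laws, the sequence has at least $n$ terms with probability $1-o(\tau_n)$. Up to $o(\tau_n)$ in total variation, its first $n$ terms have law $P_f$ under $\mathbb P_n$, and a mixture of the $P_F$, $F\in\mathcal G_n$, under $\mathbb Q_n$.*
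3. *There are numbers $\mu_n\in[c,z-c\tau_n]$ such that $L_n=d\mathbb Q_n/d\mathbb P_n$ satisfies*
$$\sup_x\big|\mathbb P_n(\log L_n\le x)-\Phi(x/\mu_n+\mu_n/2)\big|=o(\tau_n).$$

*Proof.* Write $T=T(f)$, $\sigma_L^2=\sigma_L^2(f)$, $h=h_n(f)$, $v=v_n(h)$ and $w=w_n(h)$. Fix $\theta\in(0,1)$ such that $\theta Ah^\gamma\le\varepsilon\rho_n/2$ for all $n$.

(*Part A: a bounded random field.*) Let $\omega$ have density $p_*$, and let $\Theta$ be independent and uniform on $[0,2\pi]$. Let $\zeta:\mathbb R^d\to[0,1]$ be Lipschitz and supported in $[0,1]^d$. For $\lambda\in(0,1)$ and $\Omega,R>0$, define
$$\xi(x)=\sqrt2\,\lambda\,\zeta(x/R)\cos(\omega\cdot x+\Theta)\,1\{|\omega|\le\Omega\}.$$
This field is centered. It is bounded and Lipschitz with nonrandom constants. Its covariance is
$$\varrho(x,y)=\lambda^2\zeta(x/R)\zeta(y/R)\,r_\Omega(x-y),$$
where $r_\Omega\in\mathcal R$ has spectral density $p_*1\{|\omega|\le\Omega\}$.

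First choose $\lambda,\zeta,\Omega$ so that
$$e_0:=R^{-d}\,\mathbb E\|\xi\|_2^2=\lambda^2\|\zeta\|_2^2\,r_\Omega(0)\ge1-\theta.$$
Then choose $R$ so that $\lambda':=\lambda(1+[\zeta]_sR^{-s})<1$. The triangle inequality in $L^2$ and the bound $\|r_\Omega\|_2\le\|r_*\|_2$ give
$$\psi(u):=\tfrac12R^{-d}\,\mathbb E\|\Delta_u\xi\|_2^2\le\lambda'^2|u|^\gamma,\qquad0<I':=R^{-d}\iint\varrho^2\le\lambda^4I<I.\tag{A.7}$$
For independent copies $(\xi_j)_{j\in\mathbb Z^d}$, put $\Xi(x)=\sum_j\xi_j(x/h-Rj)$. The $j$th summand is supported in the cube $\Gamma_j=Rh(j+[0,1]^d)$. Only $O(h^{-d})$ cubes meet the support of $f$.

(*Part B: the perturbed densities.*) Set $\varphi=f-T$ and
$$t=\frac{2z}{n\sqrt v},\qquad\kappa^2=\frac{Ah^\gamma}T,\qquad G=f\,(1+t\varphi+\kappa\Xi),\qquad F=\frac G{\int G}.$$
Here $\kappa\asymp h^s$ and $t^2=O(1/n)=o(\rho_n)$, so $G\ge0$ for large $n$. Also $\int f\varphi=0$ and $\int f^2\varphi=\int f\varphi^2=\sigma_L^2$.

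Fix a large $\Lambda$, to be chosen in Part C. Consider the variables
$$\int f\,\Xi,\qquad\int f^2(1+t\varphi)\,\Xi,\qquad\int f^2\,\Xi^2,\qquad Q(u)=\tfrac12\int f^2(\Delta_{hu}\Xi)^2\quad(|u|\le\Lambda).$$
Since $f^2$ is Lipschitz and compactly supported, averaging over cubes shows that their means are $0$, $0$, $e_0T+O(h)$ and $T\psi(u)+O(h)$.

Changing one $\xi_j$ changes each variable by $O(h^d)$. By the bounded differences inequality, a deviation from the mean larger than $h^{d/2}\log n$ has probability at most $2e^{-c\log^2n}$. The function $Q$ is Lipschitz in $u$, uniformly in $n$ and in the field. A grid of mesh $1/n$ therefore shows that all these deviations are $O(h^{d/2}\log n)$ on an event of probability $1-O(1/n)$. Let $\mathcal G_n$ be the set of densities $F$ obtained on this event.

Since $s<d/2$, we have $\kappa h^{d/2}\log n=o(\rho_n)$. On the event, $\int G=1+o(\rho_n)$. Expanding $\int G^2$ and using (A.2) gives
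$$T(F)=T+2t\sigma_L^2+e_0Ah^\gamma+o(\rho_n)\ge T+\ell_n(f)-\varepsilon\rho_n/2-o(\rho_n).$$
Moreover, $|F-f|\le C\eta_n^{1/2}f$. So $T$ and $\sigma_L^2$ change by factors $1+O(\eta_n^{1/2})$, and
$$\ell_n(F)=\ell_n(f)\big(1+O(\eta_n^{1/2})\big)=\ell_n(f)+o(\rho_n).$$
This proves the inequalities in property 1. It also gives $\|F\|_\infty\le M$ and $\sigma_L^2(F)>\delta$ for large $n$.

(*Part C: the smoothness constraint.*) Write $G=f_t+\kappa f\Xi$, where $f_t=f(1+t\varphi)$. Then $[f_t]_s\le[f]_s+o(1)$ and $\|\Delta_yf_t\|_2\le C|y|$. The second bound is $o(|y|^s)$ uniformly for $|y|\le\Lambda h$. We distinguish three ranges of $y$.

- If $|y|\ge\Lambda h$, the bound $\|\kappa f\Xi\|_2\le Ch^s$ gives
$$\|\Delta_yG\|_2\le\big([f]_s+C\Lambda^{-s}+o(1)\big)|y|^s.$$
- If $|y|\le h/\Lambda$, we use that $\kappa f\Xi$ has bounded support and Lipschitz constant $O(h^{s-1})$. This gives
$$\|\Delta_yG\|_2\le\big(C\Lambda^{s-1}+o(1)\big)|y|^s.$$
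- If $y=hu$ with $1/\Lambda\le|u|\le\Lambda$, then (A.7) and $2\kappa^2T=B^2h^\gamma$ give
$$\|\Delta_yG\|_2\le\kappa\sqrt{2Q(u)}+C|y|\le\big(\lambda'B+o(1)\big)|y|^s.$$

The constants $C$ do not depend on $\Lambda$. For large $\Lambda$, all three coefficients are eventually below a fixed number smaller than $B$. Since $\int G\to1$, we conclude that $\mathcal G_n\subseteq\mathcal F$ for large $n$.

(*Part D: Poissonization.*) Let $N=n(1+\eta_n^{1/2})$. Under $\mathbb P_n$, draw a Poisson number of independent points from $f$, with mean number $N$. Under $\mathbb Q_n$, first draw $\Xi$. Then draw a Poisson number of independent points from $F$, with mean number $N\int G$.

On the event of Part B, both means are at least $n(1+\eta_n^{1/2}/2)$. By Chebyshev's inequality, fewer than $n$ points are drawn with probability $O(1/(n\eta_n))=O(n^{-1/2})$. This proves property 2.

Put $d\nu=Nf\,dx$. Under $\mathbb P_n$, the points form a Poisson process with intensity $\nu$. Thus $L_n=\prod_j(1+Y_j)$, with independent centered $Y_j$ given by
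$$1+Y_j=\mathbb E_{\xi_j}\Big[\prod_{X_i\in\Gamma_j}(1+g(X_i))\,\exp\Big(-\int_{\Gamma_j}g\,d\nu\Big)\Big],\qquad g=t\varphi+\kappa\Xi.$$

(*Part E: moments of the likelihood ratio.*) Fix $j$, and take independent copies $g_1,\dots,g_4$ of $g$. For $S\subseteq\{1,2,3,4\}$ with $|S|\ge2$, put $x_S=\int_{\Gamma_j}\prod_{a\in S}g_a\,d\nu$. The Poisson exponential formula gives, for $k\le4$,
$$\mathbb E(1+Y_j)^k=\mathbb E\exp\Big(\sum_{S\subseteq\{1,\dots,k\},\,|S|\ge2}x_S\Big).$$
By inclusion and exclusion,
$$\mathbb EY_j^2=\mathbb E(e^{x_{\{1,2\}}}-1),\qquad\mathbb EY_j^4=\sum_{\mathcal S}\mathbb E\prod_{S\in\mathcal S}(e^{x_S}-1).\tag{A.8}$$
The last sum runs over families $\mathcal S$ of such sets whose union is $\{1,2,3,4\}$.

Let $\bar x=nh^d\kappa^2$. Then $\bar x^2\asymp h^d\tau_n$, so $\bar x=O(h^{d/2})=O(\kappa)$. Also $|x_S|\le C\bar x\,\kappa^{|S|-2}$.

For the second moment, centering and independence give $\mathbb Ex_{\{1,2\}}=t^2\int_{\Gamma_j}\varphi^2d\nu=O(h^d)$ and
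$$\mathbb Ex_{\{1,2\}}^2=\kappa^4\iint_{\Gamma_j^2}\big(\mathbb E[\Xi(x)\Xi(y)]\big)^2\,d\nu(x)\,d\nu(y)+O(h^{2d}+h^d\bar x).$$
In particular, $\mathbb EY_j^2=O(h^d)$. Expand the exponential in (A.8) to second order, sum over $j$, and approximate $f$ by a constant on each cube:
$$\mu_n^2:=\sum_j\mathbb EY_j^2=Nt^2\sigma_L^2+\tfrac12N^2\kappa^4h^dI'\,(T+O(h))+O(h^{d/2}).$$
By the definition of $t$ and by (A.2),
$$nt^2\sigma_L^2=z^2\Big(1-\frac wv\Big),\qquad\tfrac12n^2\kappa^4h^dIT=\frac{(1-b)^2A^2h^{2\gamma}}w=z^2\frac wv.$$
Since $N/n=1+o(\tau_n)$ and $w/v\asymp\tau_n$, it follows that
$$\mu_n^2=z^2\Big[1-\Big(1-\frac{I'}I\Big)\frac wv\Big]+o(\tau_n).$$
By (A.7), $c\le\mu_n\le z-c\tau_n$ for large $n$.

For the fourth moment, there are three types of family in (A.8).

- The single set $\{1,2,3,4\}$ contributes $t^4\int_{\Gamma_j}\varphi^4d\nu+O(\bar x^2\kappa^4)=O(h^d/n+\bar x^2\kappa)$.
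- Two disjoint pairs contribute $(\mathbb EY_j^2)^2=O(h^{2d})$.
- Any other family has at least three sets, or has two sets of which one has size at least three. It contributes $O(\bar x^3+\bar x^2\kappa)=O(\bar x^2\kappa)$.

Hence $\sum_j\mathbb EY_j^4=O(n^{-1}+h^d+\tau_n\kappa)=o(\tau_n^2)$ by (A.1). The Cauchy–Schwarz inequality then gives
$$m_3:=\sum_j\mathbb E|Y_j|^3\le\mu_n\Big(\sum_j\mathbb EY_j^4\Big)^{1/2}=o(\tau_n).$$

(*Part F: normal approximation.*) Let $Y_j'=\log(1+Y_j)\,1\{|Y_j|\le1/2\}$. Then $\log L_n=\sum_jY_j'$ outside an event of probability at most $8m_3$. We have
$$|Y_j'|\le2|Y_j|,\qquad|Y_j'-Y_j+Y_j^2/2|+|Y_j'^2-Y_j^2|\le C|Y_j|^3,\qquad|\mathbb EY_j'|\le C\,\mathbb EY_j^2.$$
So $\sum_jY_j'$ has mean $-\mu_n^2/2+O(m_3)$ and variance $\mu_n^2+O(m_3)$. The Berry–Esseen theorem for independent summands gives property 3. □

We record the Neyman–Pearson consequence of property 3. Put $a_n=\exp(\mu_nz_{1-\alpha}-\mu_n^2/2)$, a bounded sequence. Integrating the approximation for $\mathbb P_n(L_n>x)$ over $0<x<a_n$ gives
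$$\int(L_n\wedge a_n)\,d\mathbb P_n=a_n\alpha+\Phi(z_{1-\alpha}-\mu_n)+o(\tau_n).$$
Therefore, uniformly over events $E$,
$$0\le\int_{E\triangle\{L_n>a_n\}}|L_n-a_n|\,d\mathbb P_n=a_n\big(\mathbb P_n(E)-\alpha\big)+\mathbb Q_n(E^c)-\Phi(z_{1-\alpha}-\mu_n)+o(\tau_n).\tag{A.9}$$

*Proof of Proposition 3.3.* Choose an inner $f\in\mathcal O$ and apply Lemma A.4 with $\varepsilon/2$. For large $n$, $\mathcal G_n\subseteq\mathcal O$. Compute $S_n$ from the first $n$ points, defining it arbitrarily on shorter sequences, and let $E=\{S_n>T(f)\}$.

By assumption, $\mathbb P_n(E)\le\alpha+o(\tau_n)$. Since $\Phi(z_{1-\alpha}-z)=\beta$ and $\mu_n\le z-c\tau_n$, (A.9) gives $\mathbb Q_n(E^c)\ge\beta+c\tau_n$. By property 2, after decreasing $c$, some $F\in\mathcal G_n$ satisfies $P_F(S_n\le T(f))\ge\beta+c\tau_n$. Property 1 gives $T(f)<T(F)-\ell_n(F)+\varepsilon\rho_n$, which proves the first claim.

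For the second, take $S_n=\underline T_n$. Suppose that $\underline T_n<T(F)-\ell_n(F)+\varepsilon\rho_n$. Then either $\overline T_n<T(F)$, or the length exceeds $\ell_n(F)-\varepsilon\rho_n$. For an interval with the excluded properties, these two events have total probability at most $\beta+o(\tau_n)$. This contradicts the first claim. □

### A.5 Proof of the failure of nesting

*Proof of Proposition 4.1.* Here $\tau_n=1$ and $\rho_n=\eta_n$. Fix an inner $f\in\mathcal O$. We first show that an efficient limit exceeds $T(f)$ on nearly the same event as a particular U-statistic exceeds its critical value.

(*Part A: one level.*) Let $S_n$ be efficient for $(\alpha,\beta)$, and let $\iota\in(0,1)$. Replacing $z$ by $z+\iota$ increases $\ell_n$ by at least $2c_0\iota\rho_n$, with $c_0>0$ independent of $\iota$. Apply Lemma A.4 with $z+\iota$ and $\varepsilon=c_0\iota$. With $\ell_n$ still defined by $z$, we obtain
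$$T(F)\ge T(f)+\ell_n(F)+c_0\iota\rho_n\quad(F\in\mathcal G_n),\qquad\mu_n\le z+\iota.\tag{A.10}$$
By efficiency, the event $E=\{S_n>T(f)\}$ satisfies
$$\mathbb P_n(E)\le\alpha+o(1),\qquad\mathbb Q_n(E^c)\le\beta+o(1).\tag{A.11}$$

Now let $U=U_n(h_n(f))$ with kernel $K^\theta$. Put $\varsigma^2=\operatorname{Var}_fU$ and $W_n=(U-\mathbb E_fU)/\varsigma$. We have $\mathbb E_fU\le T(f)$. If $\theta$ is a sufficiently small multiple of $\iota$, then (2.1), (A.10) and Lemma A.2 give, for large $n$ and uniformly over $F\in\mathcal G_n$,
$$\mathbb E_FU-\mathbb E_fU\ge\ell_n(F)+c_0\iota\rho_n-(1+\theta)bAh_n(f)^\gamma\ge z\varsigma,\qquad\operatorname{Var}_FU\sim\varsigma^2.$$
By Lemma A.1, the event $\{W_n>z_{1-\alpha}\}$ also satisfies (A.11).

For any event satisfying (A.11), the integral in (A.9) is at most $\beta-\Phi(z_{1-\alpha}-\mu_n)+o(1)$. Its nonnegativity forces $\mu_n\ge z-o(1)$. Since $\mu_n\le z+\iota$, the integral is at most $\iota+o(1)$. Property 3 of Lemma A.4 now gives
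$$\mathbb P_n\big(|L_n-a_n|\le\sqrt\iota\big)\le C\sqrt\iota+o(1),$$
with $C$ independent of $\iota$. By Markov's inequality, each of our two events differs from $\{L_n>a_n\}$ by a set of probability at most $C\sqrt\iota+o(1)$. Hence
$$\limsup_nP_f\big(\{S_n>T(f)\}\,\triangle\,\{W_n>z_{1-\alpha}\}\big)\le C\sqrt\iota.\tag{A.12}$$

(*Part B: two levels.*) Apply Part A to both limits with a common $\theta$, obtaining $W_n^{(1)}$ and $W_n^{(2)}$. By (A.3), their bandwidths divided by $\bar h_n$ converge to positive numbers $u_1,u_2$. These numbers differ because the two values of $z$ differ.

The calculation in Lemma A.2 shows that the covariance matrix of the two U-statistics, divided by $\eta_n^2$, converges to
$$\Sigma_\theta=\Big(4\sigma_L^2(f)\,1\{s=d/4\}+2T(f)\,\langle(K^\theta)_{u_i},(K^\theta)_{u_j}\rangle\Big)_{i,j=1,2}.$$
As $\theta\to0$, this tends to the corresponding matrix $\Sigma_0$ for $K_*$. The matrix $\Sigma_0$ is nonsingular. Otherwise two distinct dilates of $r_*$ would be proportional. Continuity at zero would then force $r_*\equiv1$, which is not in $L^2$.

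For small $\theta$, Lemma A.1 applies to every nontrivial linear combination of the two U-statistics. So $(W_n^{(1)},W_n^{(2)})$ is asymptotically normal with the correlation of $\Sigma_\theta$. Use (A.12) for both limits, and let $\iota$ and $\theta$ tend to zero. We obtain
$$\liminf_nP_f\big(S_n^{(2)}\le T(f)<S_n^{(1)}\big)\ge P\big(Z_1>z_{1-\alpha_1},\ Z_2\le z_{1-\alpha_2}\big),$$
where $(Z_1,Z_2)$ is standard bivariate normal with the correlation of $\Sigma_0$. Since $\Sigma_0$ is nonsingular, the right side is positive. □
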